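\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gap}{Gap}

\title{A parameter-free minimax algorithm with optimal complexity and strongly convergent iterates for saddle point problems with nonsmooth coupling function}
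\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study convex-concave saddle point problems in Hilbert spaces whose coupling function is nonlinear in both variables and is accessed through proximal steps in $x$ and gradients in $y$. For this class Bo\c{t}, Csetnek and Sedlmayer proved weak convergence of the method OGAProx and rates for the minimax gap under three different step size rules. We give a single-loop method that needs no Lipschitz constant and no modulus of convexity. Its iterates converge \emph{strongly} to the saddle point nearest to the starting point. Its complexity is optimal among deterministic methods for all values of the Lipschitz constants $L_{yx},L_{yy}$ and the moduli $\mu,\nu\ge0$ at once, up to an absolute factor and an additive logarithm. In particular, the convex-concave rate is $\cO(L_{yy}/K^2+L_{yx}/K)$, which OGAProx does not attain. The gap at the limit point is $o(1/K)$ in general, $o(1/K^2)$ if either modulus is positive, and decays linearly if both are. For these asymptotic rates the moduli need only hold on an arbitrarily small neighbourhood of the limit. If a proximal step in $y$ is available, the results hold with $L_{yy}=0$ for couplings that are nonsmooth in both variables.

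\medskip\noindent
\textbf{Keywords:} saddle point problem, nonsmooth coupling, parameter-free method, strong convergence, acceleration, lower complexity bound
\end{abstract}

\section{Introduction}

Lagrangians of convex programs, worst-case losses over groups of data and kernel learning models lead to saddle functions whose variables interact nonlinearly, and often nonsmoothly. For a bilinear interaction the theory is well developed. The method of Chambolle and Pock \cite{CP} has the rate $\cO(1/K)$, the rate $\cO(1/K^2)$ or a linear rate, according to whether none, one or both of the variables have positive curvature. An additional smooth term can be accelerated \cite{NesS,CLO}, and matching lower bounds are known \cite{OX,ZHZ}.

Hamedani and Aybat \cite{HA} carried the method of \cite{CP} over to smooth nonlinear couplings. Bo\c{t}, Csetnek and Sedlmayer \cite{BCS} then removed smoothness in the minimisation variable. Their method OGAProx solves $\min_x\max_y\Phi(x,y)-g(y)$ by means of $\nabla_y\Phi$ and the proximal mappings of $\Phi(\cdot,y)$ and $g$. They prove weak convergence and an ergodic gap of order $1/K$. For strongly convex $g$ they obtain a gap of order $1/K^2$ and $\norm{y_K-y^*}=\cO(1/K)$, and if $\Phi(\cdot,y)$ is strongly convex too, linear convergence. Each result has its own step size rule, built from global constants. Each rule keeps the dual step below $1/(2L_{yy})$, so the dependence on the curvature $L_{yy}$ of the coupling is not accelerated. The corresponding constant is not accelerated in \cite{KB} either, and the accelerated schemes of \cite{ZLT,LLC} assume a coupling that is affine in one variable. For couplings that are smooth in both variables, the optimal number of gradient calls in the strongly convex-strongly concave case with known constants was recently determined in \cite{Pod}. It involves the smoothness constant in $x$, which is infinite here.

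The closest relatives of our method are Nesterov's smoothing and excessive gap techniques \cite{NesS,NesE}, their homotopy versions \cite{TFC} and their extension to smooth nonbilinear couplings \cite{HZH}. If all constants and the target accuracy are known, smoothing the dual function already yields an accelerated dependence on $L_{yy}$, and we do not claim that observation as new. We are concerned with attaining the optimal complexity in every regime without this knowledge, and with convergence of the iterates at the same time.

These two questions have been studied separately. For smooth strongly convex-strongly concave problems, Ke, Mei and Zhang \cite{KMZ} search over the unknown constants, at an additional cost of the condition number times its squared logarithm. Vanishing Tikhonov terms are a standard way to obtain strong convergence \cite{BCM}. They have been combined with fast rates for continuous dynamics \cite{ACR} and, in the form of anchoring, for Lipschitz monotone operators \cite{YR}. Li and Xiao \cite{LX} obtain strong convergence and a fast gap rate for smooth saddle functions, where the rate counts steps solved up to a residual criterion rather than oracle calls. Even in smooth minimisation, the analysis of \cite{AHN} does not give strong convergence for the critical Tikhonov parameter $k^{-2}$.

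Our method, called \emph{CAProx} (certified anchored proximal method), maintains an excessive gap inequality in the sense of \cite{NesE} with one additional term. This term produces a monotone scalar sequence that controls the distance to the nearest saddle point. It gives strong convergence and allows all constants to be localised. The inequality contains no problem constant and can be checked, so one doubling-and-halving rule adapts to all four constants. Rules of this kind go back to \cite{NesC}, and enlarging the weights as far as an estimate inequality permits has been used in minimisation in \cite{Flo}.

The rest of this section states the problem, the method and the results. Section~\ref{sec:prelim} collects facts on proximal points. Section~\ref{sec:cc} contains the main analysis, Section~\ref{sec:sc} its consequences under local strong convexity or concavity, and Section~\ref{sec:lower} the lower bounds.

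\subsection{Problem description}

Let $\cH,\cG$ be real Hilbert spaces, let $X\subseteq\cH$ and $Y\subseteq\cG$ be nonempty convex sets, and give $Z:=X\times Y$ the Hilbert product norm. We consider
\begin{equation}\label{prob}
\min_{x\in X}\max_{y\in Y}\Psi(x,y)
\end{equation}
for a function $\Psi:Z\to\R$ with the following properties.
\begin{itemize}
\item For all $(x,y)\in Z$ the functions $\Psi(\cdot,y)$ and $-\Psi(x,\cdot)$, extended by $+\infty$ outside $X$ and $Y$, are convex and lower semicontinuous.
\item Problem \eqref{prob} has a saddle point.
\item For every bounded subset of $Z$ there is $L_{yx}\ge0$ such that all $(x,y),(x',y')$ in it satisfy
\begin{equation}\label{mixed}
|\Psi(x,y)-\Psi(x',y)-\Psi(x,y')+\Psi(x',y')|\le L_{yx}\norm{x-x'}\norm{y-y'}.
\end{equation}
\end{itemize}
Function values and the proximal mapping of $\Psi(\cdot,y)$, with any step size, are available. For the variable $y$ we distinguish two cases.

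\smallskip\noindent
\textbf{Case I (smooth in $y$).} Here $\Psi(x,y)=\Phi(x,y)-g(y)$, where $g$ is convex and lower semicontinuous with $\dom g=Y$, and $\Phi(x,\cdot):\cG\to\R$ is concave and Fr\'echet differentiable for $x\in X$. On every bounded subset of $Z$ there are $L_{yx},L_{yy}\ge0$ with
\begin{equation}\label{lip}
\norm{\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')}\le L_{yx}\norm{x-x'}+L_{yy}\norm{y-y'}.
\end{equation}
We can evaluate $\Phi$, $g$, $\nabla_y\Phi$ and the proximal mapping of $g$.

\smallskip\noindent
\textbf{Case II (nonsmooth in both variables).} No further structure is assumed, and we can evaluate the proximal mapping of $-\Psi(x,\cdot)$.

\smallskip
On a product of convex sets, \eqref{lip} implies \eqref{mixed} with the same $L_{yx}$ by the mean value theorem. The setting of \cite{BCS} is Case~I with the additional requirements that $X$ is closed and that \eqref{lip} holds on all of $Z$. An example for Case~II is $\Psi(x,y)=\sum_{i=1}^n f_i(x)h_i(y)$ on bounded closed convex sets, with nonnegative Lipschitz functions $f_i$ convex and $h_i$ concave.

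For $z=(x,y)$ and $z'=(x',y')$ in $Z$ put
\[
\Gap(z;z'):=\Psi(x,y')-\Psi(x',y).
\]
The function $\Gap(\cdot\,;z')$, extended by $+\infty$, is convex and lower semicontinuous, and $z$ is a saddle point if and only if $\Gap(z;z')\le0$ for all $z'\in Z$. Hence the set of saddle points is closed and convex. We fix a starting point $z_0=(x_0,y_0)\in Z$, denote the saddle point nearest to it by $z^\dagger=(x^\dagger,y^\dagger)$, and set $R:=\norm{z^\dagger-z_0}$. Note that $\Gap(z;z^\dagger)\ge0$ on $Z$.

\begin{definition}\label{def:valid}
For $\rho\in(0,+\infty]$ let $X_\rho:=\{x\in X:\norm{x-x^\dagger}\le\rho\}$ and $Y_\rho:=\{y\in Y:\norm{y-y^\dagger}\le\rho\}$. Nonnegative constants $(L_{yx},L_{yy},\mu,\nu)$ are \emph{valid at radius $\rho$} if $\Psi(\cdot,y)$ is $\mu$-strongly convex on $X_\rho$ for every $y\in Y_\rho$ and
\begin{itemize}
\item in Case~I, \eqref{lip} holds on $X_\rho\times Y_\rho$ and $g$ is $\nu$-strongly convex on $Y_\rho$;
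\item in Case~II, \eqref{mixed} holds on $X_\rho\times Y_\rho$, $L_{yy}=0$, and $\Psi(x,\cdot)$ is $\nu$-strongly concave on $Y_\rho$ for every $x\in X_\rho$.
\end{itemize}
\end{definition}

Modulus zero means plain convexity, so valid constants exist at every finite radius. The constants of \cite{BCS} are those valid at radius $+\infty$.

\subsection{Algorithm}

Write $d(x):=\frac12\norm{x-x_0}^2$, $d(y):=\frac12\norm{y-y_0}^2$ and $d(z):=d(x)+d(y)$. For $\beta>0$ and $y\in Y$ let
\[
\varphi_\beta(y):=\min_{x\in X}\{\Psi(x,y)+\beta d(x)\},\qquad\text{attained at }\ p_\beta(y):=\prox_{\Psi(\cdot,y)/\beta}(x_0).
\]
A \emph{model at $x\in X$} is a function $M:Y\to\R$ of the following form. In Case~I it is a continuous affine function minus $g$ that satisfies $M\ge\Psi(x,\cdot)$, so it is stored as one vector and one number. In Case~II it is $M=\Psi(x,\cdot)$. Let
\[
\psi_\beta(M):=\max_{y\in Y}\{M(y)-\beta d(y)\},\qquad\text{attained at }\ v_\beta(M):=\prox_{-M/\beta}(y_0).
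\]
In Case~I, if the affine part of $M$ has slope $s$, then $v_\beta(M)=\prox_{g/\beta}(y_0+s/\beta)$. For $(u,w)\in Z$ a model at $u$ is given by
\[
\ell_{u,w}(y):=\begin{cases}\Phi(u,w)+\sprod{\nabla_y\Phi(u,w)}{y-w}-g(y)&\text{in Case I},\\ \Psi(u,y)&\text{in Case II}.\end{cases}
\]
A \emph{state} is a tuple $S=(\beta,z,M,m)$ with $\beta>0$, $z=(x,y)\in Z$, a model $M$ at $x$, and $m\in\R$. It is \emph{certified} if
\begin{equation}\label{test}
\psi_\beta(M)+\frac\beta2\big(d(z)+m\big)\le\varphi_\beta(y).
\end{equation}
For $\theta\in[0,\frac12]$ the \emph{trial state} $S^+(\theta)=(\beta^+,z^+,M^+,m^+)$, with $z^+=(x^+,y^+)$, is computed from $S$ and $v:=v_\beta(M)$ by
\begin{equation}\label{trial}
\left\{
\begin{aligned}
\beta^+&=(1-\tfrac\theta2)\beta, & w&=(1-\theta)y+\theta v,\\
u&=p_{\beta^+}(w), & x^+&=(1-\theta)x+\theta u,\\
M^+&=(1-\theta)M+\theta\ell_{u,w}\ \text{ in Case I},\qquad & M^+&=\Psi(x^+,\cdot)\ \text{ in Case II},\\
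v^+&=v_{\beta^+}(M^+), & y^+&=(1-\theta)y+\theta v^+,\\
m^+&=m+\tfrac{\theta}{2-\theta}\big(d(z^+)-m\big).
\end{aligned}\right.
\end{equation}
In both cases, convexity of $\Psi$ in $x$ gives
\begin{equation}\label{sandwich}
\Psi(x^+,\cdot)\le M^+\le(1-\theta)M+\theta\ell_{u,w},
\end{equation}
so $S^+(\theta)$ is a state.

\medskip\noindent
\textbf{CAProx.} Choose any $\beta_0>0$.
\begin{itemize}
\item \emph{Initialisation.} For $\beta=\beta_0,2\beta_0,4\beta_0,\dots$ compute $u=p_\beta(y_0)$, $M=\ell_{u,y_0}$ and $v=v_\beta(M)$, until $(\beta,(u,v),M,0)$ is certified. Call this state $S_1$ and put $\theta_1=\frac12$.
\item \emph{Iteration $k\ge1$.} If $S_k^+(\theta_k)$ is certified, \emph{accept}: put $S_{k+1}=S_k^+(\theta_k)$ and $\theta_{k+1}=\min\{2\theta_k,\frac12\}$. Otherwise \emph{reject}: put $S_{k+1}=S_k$ and $\theta_{k+1}=\theta_k/2$.
\end{itemize}
We write $S_k=(\beta_k,z_k,M_k,m_k)$ and $z_k=(x_k,y_k)$. Rejected trials count as iterations. One iteration takes two proximal steps in $x$, one in $y$, a fixed number of function values and, in Case~I, one gradient.

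\subsection{Contribution}

The complexity of the problem turns out to be the nonincreasing function
\begin{equation}\label{N}
\cN(\eps):=\sqrt{\frac{L_{yy}}{\nu+\eps}}\Big(2+\log\Big(1+\frac\nu\eps\Big)\Big)
+\frac{L_{yx}}{\sqrt{(\mu+\eps)(\nu+\eps)}}\Big(2+\log\Big(1+\frac{\min\{\mu,\nu\}}\eps\Big)\Big).
\end{equation}
\begin{enumerate}
\item The iterates of CAProx converge strongly to $z^\dagger$ (Theorem~\ref{main}).
\item For every $\eps\in(0,\beta_1]$ and all constants valid at a radius larger than $7R$, the method reaches $\Gap(z_K;z)\le\frac\eps2\norm{z-z_0}^2$ for all $z\in Z$ within $\cO(1+\cN(\eps)+\log(\beta_1/\eps))$ iterations (Theorem~\ref{main}). Every deterministic method needs $\cN(\eps)/44$ oracle calls to achieve this at the single point $z=z^\dagger$, even if it knows the constants (Theorem~\ref{lower}).
\item The same run has the following rates (Corollary~\ref{cor:cc} and Theorem~\ref{thm:sc}). The $o(\cdot)$ statements on the gap refer to $\Gap(z_K;z^\dagger)$.
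\end{enumerate}
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Setting & Quantity & OGAProx \cite{BCS} & CAProx\\
\hline
$\mu=\nu=0$ & iterates & weak convergence & strong convergence\\
 & gap & $\cO\big(\frac{L_{yy}+L_{yx}}K\big)$ & $\cO\big(\frac{L_{yy}}{K^2}+\frac{L_{yx}}K\big)$ and $o(\frac1K)$\\
$\nu>0$ & gap; $\norm{y_K-y^\dagger}$ & $\cO(\frac1{K^2})$; $\cO(\frac1K)$ & $o(\frac1{K^2})$; $o(\frac1K)$\\
$\mu>0$ & gap; $\norm{x_K-x^\dagger}$ & no acceleration given & $o(\frac1{K^2})$; $o(\frac1K)$\\
$\mu,\nu>0$ & iterations per digit & $\cO\big(1+\frac{L_{yy}}\nu+\frac{L_{yx}}{\sqrt{\mu\nu}}\big)$ & $\cO\big(1+\sqrt{\frac{L_{yy}}\nu}+\frac{L_{yx}}{\sqrt{\mu\nu}}\big)$\\
all & constants & global and known & local and unknown\\
\hline
\end{tabular}
\end{center}
Section~\ref{sec:oga} shows that the weak convergence, the order $1/K$ and the dependence on $L_{yy}$ are properties of OGAProx itself. When the constants are known, CAProx can be run with exactly the oracle calls of OGAProx in each iteration (Remark~\ref{known}).

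All results concern oracle complexity, and we report no experiments. A proximal step counts as one call whatever its step size. Our step sizes $1/\beta_k$ tend to infinity, as do the primal step sizes of accelerated OGAProx. The numerical constants have not been optimised.

\section{Preliminaries}\label{sec:prelim}

\begin{lemma}\label{elem}
Let $h$ be a proper convex function on a Hilbert space with a minimiser $p$.
\begin{enumerate}
\item[(a)] If $h$ is $\alpha$-strongly convex on a convex set $C\ni p$, then $h(x)\ge h(p)+\frac\alpha2\norm{x-p}^2$ for $x\in C$.
\item[(b)] Let $a\in\dom h$, $\beta>0$, $b\ge0$ and $\rho>2b/\beta$. If $h(x)-h(a)\ge\frac\beta2\norm{x-a}^2-b\norm{x-a}$ whenever $\norm{x-a}\le\rho$, then $\norm{p-a}\le2b/\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t\in(0,1)$ we have $h(p)\le h((1-t)p+tx)\le(1-t)h(p)+th(x)-\frac\alpha2t(1-t)\norm{x-p}^2$. Subtract $(1-t)h(p)$, divide by $t$ and let $t\downarrow0$.

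(b) By convexity $h\le h(a)$ on the segment $[a,p]$. So no point of this segment has a distance from $a$ in $(2b/\beta,\rho]$.
\end{proof}

The next lemma replaces the smoothness of the regularised dual function. It uses no derivative in $x$.

\begin{lemma}\label{stab}
Let the constants be valid at radius $\rho$, let $\beta>0$ and $w,y\in Y_\rho$, and suppose that $u:=p_\beta(w)$ and $p:=p_\beta(y)$ lie in $X_\rho$. Then
\[
\norm{u-p}\le\frac{L_{yx}}{\mu+\beta}\norm{y-w},\qquad
\ell_{u,w}(y)+\beta d(u)\le\varphi_\beta(y)+\frac12\Big(L_{yy}+\frac{L_{yx}^2}{\mu+\beta}\Big)\norm{y-w}^2.
\]
\end{lemma}

\begin{proof}
Put $h_y:=\Psi(\cdot,y)+\beta d$, $h_w:=\Psi(\cdot,w)+\beta d$ and $t:=\norm{u-p}$. By Lemma~\ref{elem}(a) and \eqref{mixed},
\[
\frac{\mu+\beta}2t^2\le h_y(u)-h_y(p)\le h_w(u)-h_w(p)+L_{yx}t\norm{y-w}\le-\frac{\mu+\beta}2t^2+L_{yx}t\norm{y-w}.
\]
This gives the first claim. Maximising the right-hand side over $t$ gives
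\[
\Psi(u,y)+\beta d(u)\le\varphi_\beta(y)+\frac{L_{yx}^2}{2(\mu+\beta)}\norm{y-w}^2.
\]
Finally $\ell_{u,w}(y)\le\Psi(u,y)+\frac{L_{yy}}2\norm{y-w}^2$. In Case~I this follows by integrating \eqref{lip} along $[w,y]$, and in Case~II it is an identity.
\end{proof}

\begin{lemma}\label{cont}
For a fixed state $S$, the points $u$, $v^+$ and $p_{\beta^+}(y^+)$ obtained from \eqref{trial} depend continuously on $\theta\in[0,\frac12]$.
\end{lemma}

\begin{proof}
We first show that $(\beta,y)\mapsto p_\beta(y)$ is continuous on $(0,+\infty)\times Y$. Fix $(\beta,y)$, put $p:=p_\beta(y)$, and let $L$ be a constant for \eqref{mixed} on the unit balls around $p$ and $y$. Let $\beta'>0$ and $y'\in Y$ with $\norm{y'-y}\le1$, and put $h:=\Psi(\cdot,y')+\beta'd$. For $\norm{x-p}\le1$, Lemma~\ref{elem}(a) and \eqref{mixed} give
\[
h(x)-h(p)\ge\frac\beta2\norm{x-p}^2-b\norm{x-p},\qquad b:=L\norm{y'-y}+|\beta'-\beta|\,(\norm{p-x_0}+1).
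\]
By Lemma~\ref{elem}(b), $\norm{p_{\beta'}(y')-p}\le2b/\beta$ as soon as $2b<\beta$. Hence $u$ and $x^+$ are continuous in $\theta$.

In Case~II the same argument with the variables exchanged shows that $v^+$ is continuous in $(\beta^+,x^+)$. In Case~I the slope $s$ of $M^+$ is continuous in $\theta$ by \eqref{lip}, and the argument applies with $\norm{s'-s}$ in place of $L\norm{y'-y}$. So $v^+$ is continuous in $\theta$, and therefore so are $y^+$ and $p_{\beta^+}(y^+)$.
\end{proof}

\section{Convex-concave setting}\label{sec:cc}

We first derive the consequences of \eqref{test}, then determine which trials pass it, and finally count iterations. The moduli $\mu,\nu\ge0$ are carried along for use in Section~\ref{sec:sc}.

\subsection{Preliminary considerations}

To a state $S=(\beta,z,M,m)$ we attach the number $E:=R^2-2m$, which is used only in the analysis.

\begin{lemma}\label{cert}
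Let $S$ be certified, and put $v:=v_\beta(M)$ and $\hat z:=(p_\beta(y),v)$.
\begin{enumerate}
\item[(a)] For all $z'\in Z$,
\begin{equation}\label{key}
\Gap(z;z')+\frac\beta2\big(d(z)+m\big)+\frac\beta2\norm{z'-\hat z}^2\le\beta d(z').
\end{equation}
\item[(b)] We have $m\le d(z)$ and
\[
\Gap(z;z^\dagger)\le\frac\beta2E,\qquad\norm{\hat z-z^\dagger}^2\le E,\qquad\norm{z-z^\dagger}^2\le2E.
\]
\item[(c)] If the constants are valid at a radius $\rho\ge\sqrt{2E}$, then $(\nu+\beta)\norm{v-y^\dagger}^2\le\beta E$.
\item[(d)] If $S^+(\theta)$ is certified too, then $m^+\ge m$, and hence $E^+:=R^2-2m^+\le E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{elem}(a) and $M\ge\Psi(x,\cdot)$,
\begin{align*}
\Psi(x,y')-\beta d(y')+\tfrac\beta2\norm{y'-v}^2&\le\psi_\beta(M),\\
\varphi_\beta(y)&\le\Psi(x',y)+\beta d(x')-\tfrac\beta2\norm{x'-p_\beta(y)}^2.
\end{align*}
Insert both estimates into \eqref{test}.

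(b) The choice $z'=z$ in \eqref{key} gives $\norm{z-\hat z}^2\le d(z)-m$. The choice $z'=z^\dagger$, with $2d(z^\dagger)=R^2$, gives
\begin{equation}\label{energy}
\frac2\beta\Gap(z;z^\dagger)+\big(d(z)-m\big)+\norm{\hat z-z^\dagger}^2\le E.
\end{equation}
All three terms on the left are nonnegative, and $\norm{z-z^\dagger}^2\le2\norm{z-\hat z}^2+2\norm{\hat z-z^\dagger}^2\le2E$.

(c) By (b), $x\in X_\rho$ and $v\in Y_\rho$, so in both cases $M$ is $\nu$-strongly concave on $Y_\rho$. For $y'=y^\dagger$ the first estimate in the proof of (a) therefore holds with $\frac{\nu+\beta}2\norm{y^\dagger-v}^2$. This adds $\frac\nu\beta\norm{v-y^\dagger}^2$ to the left-hand side of \eqref{energy}.

(d) By (b) for the trial state, $0\le d(z^+)-m^+=(1-\frac\theta{2-\theta})(d(z^+)-m)$. Thus $d(z^+)\ge m$, and so $m^+\ge m$.
\end{proof}

\subsection{Fulfilment of the acceptance test}

For given constants and $\beta>0$ define
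\[
\kappa(\beta):=\frac1{\nu+\beta}\Big(L_{yy}+\frac{L_{yx}^2}{\mu+\beta}\Big),\qquad
\bar\theta(\beta):=\frac1{2\max\{1,\sqrt{\kappa(\beta)}\}}.
\]
The function $\kappa$ is nonincreasing and $\bar\theta$ is nondecreasing.

\begin{proposition}\label{accept}
Let $S$ be certified and let the constants be valid at a radius $\rho>3\sqrt E$. Then $S^+(\theta)$ is certified for every $\theta\in[0,\bar\theta(\beta)]$.
\end{proposition}

\begin{proof}
For such $\theta$ write $p^+:=p_{\beta^+}(y^+)$, $\ell:=\ell_{u,w}$, $\delta:=\norm{v^+-v}$ and
\[
F(\theta):=\max\{\norm{u-x^\dagger},\norm{p^+-x^\dagger},\norm{v^+-y^\dagger}\}.
\]
We have $\norm{y^+-w}=\theta\delta$. Since $\beta^+\ge\frac34\beta$ and $\theta^2\kappa(\beta)\le\frac14$,
\begin{equation}\label{small}
\theta^2\Big(L_{yy}+\frac{L_{yx}^2}{\mu+\beta^+}\Big)\le\frac{\nu+\beta}3.
\end{equation}

\emph{Step 1: if $F(\theta)\le\rho$, then the trial state is certified.} By Lemma~\ref{cert}(b) the points $y,v$ lie in $Y_\rho$, and hence so do $w$ and $y^+$. Put $r:=\frac\beta2(d(z)+m)$ and $r^+:=\frac{\beta^+}2(d(z^+)+m^+)$. The update of $m$ is equivalent to $\beta^+m^+=(1-\theta)\beta m+\frac{\theta\beta}2d(z^+)$. As $z^+=(1-\theta)z+\theta(u,v^+)$ and $d$ is convex,
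\[
r^+=\frac\beta2\big(d(z^+)+(1-\theta)m\big)\le(1-\theta)r+\frac{\theta\beta}2\big(d(u)+d(v^+)\big).
\]
We combine this with \eqref{sandwich} and $\beta^+=(1-\theta)\beta+\frac{\theta\beta}2$. The terms $\frac{\theta\beta}2d(v^+)$ cancel, and we get
\[
\psi_{\beta^+}(M^+)+r^+\le(1-\theta)\big[M(v^+)-\beta d(v^+)+r\big]+\theta\Big[\ell(v^+)+\frac\beta2d(u)\Big].
\]
Since $x\in X_\rho$, the function $M-\beta d$ is $(\nu+\beta)$-strongly concave on $Y_\rho$. Its maximiser is $v$. By Lemma~\ref{elem}(a), \eqref{test} and $\Psi(u,\cdot)\le\ell$,
\[
M(v^+)-\beta d(v^+)+r\le\varphi_\beta(y)-\frac{\nu+\beta}2\delta^2\le\ell(y)+\beta d(u)-\frac{\nu+\beta}2\delta^2.
\]
Now use the concavity of $\ell$ and $1-\theta\ge\frac12$, and then Lemma~\ref{stab} with \eqref{small}:
\[
\psi_{\beta^+}(M^+)+r^+\le\ell(y^+)+\beta^+d(u)-\frac{\nu+\beta}4\delta^2
\le\varphi_{\beta^+}(y^+)+\Big(\frac16-\frac14\Big)(\nu+\beta)\delta^2\le\varphi_{\beta^+}(y^+).
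\]

\emph{Step 2: if $F(\theta)\le\rho$, then $F(\theta)\le\frac73\sqrt E$.} By Step~1, Lemma~\ref{cert} applies to both states, and $E^+\le E$. Part (b) gives $\norm{p^+-x^\dagger}\le\sqrt E$ and $\norm{v^+-y^\dagger}\le\sqrt E$. Since $b\mapsto b/(\nu+b)$ is nondecreasing, part (c) bounds both $\norm{v-y^\dagger}^2$ and $\norm{v^+-y^\dagger}^2$ by $\beta E/(\nu+\beta)$. Hence $(\nu+\beta)\delta^2\le4\beta E$. By Lemma~\ref{stab} and \eqref{small},
\[
\norm{u-p^+}^2\le\frac{L_{yx}^2\theta^2\delta^2}{(\mu+\beta^+)^2}\le\frac{(\nu+\beta)\delta^2}{3(\mu+\beta^+)}\le\frac{4\beta E}{3\beta^+}\le\frac{16}9E.
\]
Therefore $\norm{u-x^\dagger}\le\frac73\sqrt E$.

\emph{Step 3.} The function $F$ is continuous on $[0,\bar\theta(\beta)]$ by Lemma~\ref{cont}, and $F(0)\le\sqrt E$ by Lemma~\ref{cert}(b). By Step~2 it takes no value in the nonempty interval $(\frac73\sqrt E,\rho]$. So $F\le\rho$ on all of $[0,\bar\theta(\beta)]$, and Step~1 applies.
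\end{proof}

\begin{proposition}\label{init}
Let the constants be valid at a radius $\rho>7R$. Then the state formed in the initialisation is certified whenever $\beta\ge2(L_{yx}+L_{yy})$. In particular, the initialisation stops, after $1+\log_2(\beta_1/\beta_0)$ trials, with $\beta_1\le\max\{\beta_0,4(L_{yx}+L_{yy})\}$.
\end{proposition}

\begin{proof}
Let $y\in Y$ with $\norm{y-y^\dagger}\le5R$ and put $h:=\Psi(\cdot,y)+\beta d$. Since $x^\dagger$ minimises $\Psi(\cdot,y^\dagger)$, \eqref{mixed} gives for $x\in X_\rho$
\[
h(x)-h(x^\dagger)\ge\frac\beta2\norm{x-x^\dagger}^2-\big(\beta R+L_{yx}\norm{y-y^\dagger}\big)\norm{x-x^\dagger}.
\]
By Lemma~\ref{elem}(b) and $2L_{yx}\le\beta$,
\begin{equation}\label{far}
\norm{p_\beta(y)-x^\dagger}\le2R+\norm{y-y^\dagger}.
\end{equation}
With $y=y_0$ we obtain $\norm{u-x^\dagger}\le3R$.

In Case~II the symmetric argument gives $\norm{v-y^\dagger}\le2R+3R=5R$. In Case~I the point $y^\dagger$ maximises $\sprod{\nabla_y\Phi(z^\dagger)}{\cdot}-g$, and the slope of $M$ differs from $\nabla_y\Phi(z^\dagger)$ by at most $3RL_{yx}+RL_{yy}\le\frac32\beta R$. So Lemma~\ref{elem}(b) applies to $-M+\beta d$ with $a=y^\dagger$ and $b=\frac52\beta R$, and again $\norm{v-y^\dagger}\le5R$. Then \eqref{far} gives $\norm{p_\beta(v)-x^\dagger}\le7R$.

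We may therefore use Lemma~\ref{stab} with $w=y_0$ and $y=v$:
\[
\psi_\beta(M)+\frac\beta2\big(d(u)+d(v)\big)\le\ell_{u,y_0}(v)+\beta d(u)-\frac\beta2d(v)
\le\varphi_\beta(v)+\Big(L_{yy}+\frac{L_{yx}^2}\beta-\frac\beta2\Big)d(v)\le\varphi_\beta(v).\qedhere
\]
\end{proof}

\subsection{Convergence results}

\begin{theorem}\label{main}
In Case~I and in Case~II, CAProx is well defined, $\beta_K\to0$, and the following hold.
\begin{enumerate}
\item[(i)] $\Gap(z_K;z)\le\frac{\beta_K}2\norm{z-z_0}^2$ for all $z\in Z$ and $K\ge1$.
\item[(ii)] $z_K\to z^\dagger$ strongly, and $\Gap(z_K;z^\dagger)=o(\beta_K)$.
\item[(iii)] Let $(L_{yx},L_{yy},\mu,\nu)$ be valid at some radius $\rho>0$ and let $\cN$ be given by \eqref{N}. Then there is an index $k_1$ such that
\begin{equation}\label{master}
K\le k_1+1+17\,\cN(\beta_K)+16\log\frac{\beta_1}{\beta_K}\qquad\text{for all }K\ge1.
\end{equation}
If $\rho>7R$, one can take $k_1=1$, and $\beta_1\le\max\{\beta_0,4(L_{yx}+L_{yy})\}$. For $\eps\in(0,\beta_1]$ we then have $\beta_K\le\eps$ whenever $K>2+17\,\cN(\eps)+16\log(\beta_1/\eps)$.
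\end{enumerate}
\end{theorem}

\begin{proof}
Valid constants exist at radius $7R+1$, so the initialisation stops by Proposition~\ref{init}. Every $S_k$ is certified. By Lemma~\ref{cert}, $(m_k)$ is nondecreasing with $m_1=0$, and $E_k:=R^2-2m_k$ is nonincreasing with values in $[0,R^2]$. As $m_K\ge0$, statement (i) follows from \eqref{key}.

\emph{Step 1: \eqref{master} holds if $\rho>3\sqrt{E_{k_0}}$ for some $k_0$.} By Proposition~\ref{accept}, an iteration $k\ge k_0$ can be rejected only if $\theta_k>\bar\theta(\beta_k)$. Consider the inequality
\begin{equation}\label{thetalow}
\theta_k\ge\tfrac12\bar\theta(\beta_k).
\end{equation}
While it fails, the iterations $k\ge k_0$ are accepted and $\theta_k$ doubles. So it holds at some $k_1\ge k_0$. If $\rho>7R$ we can take $k_0=k_1=1$, because $\theta_1=\frac12$. Once \eqref{thetalow} holds, it persists. Indeed, a rejection leaves $\beta_k$ unchanged and halves a number larger than $\bar\theta(\beta_k)$, while an acceptance does not decrease $\theta_k$ and does not increase $\bar\theta(\beta_k)$. Consequently
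\begin{equation}\label{thetainv}
1/\theta_k\le4\big(1+\sqrt{\kappa(\beta_k)}\big)\qquad\text{for all }k\ge k_1.
\end{equation}

Next we relate $\kappa$ to $\cN$. For $\alpha\ge0$ and $\eps>0$, splitting the integral at $\alpha+\eps$ gives
\[
\int_\eps^\infty\frac{db}{b\sqrt{\alpha+b}}\le\frac{\log(1+\alpha/\eps)+2}{\sqrt{\alpha+\eps}}.
\]
Moreover $\sqrt{\kappa(b)}\le\sqrt{L_{yy}/(\nu+b)}+L_{yx}/\sqrt{(\mu+b)(\nu+b)}$. For the first summand take $\alpha=\nu$. For the second take $\alpha=\min\{\mu,\nu\}$ and use $\max\{\mu,\nu\}+b\ge\max\{\mu,\nu\}+\eps$. We obtain
\begin{equation}\label{integral}
\int_\eps^\infty\sqrt{\kappa(b)}\,\frac{db}b\le\cN(\eps),\qquad2\sqrt{\kappa(\eps)}\le\cN(\eps).
\end{equation}

For $K\le k_1$ the bound \eqref{master} is trivial. Let $K>k_1$, and let $n_a$ and $n_r$ be the numbers of accepted and rejected iterations among $k_1,\dots,K-1$. An accepted iteration satisfies $\log(\beta_k/\beta_{k+1})\ge\theta_k/2$. By \eqref{thetainv} and the monotonicity of $\kappa$ it therefore satisfies
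\[
1\le\frac2{\theta_k}\int_{\beta_{k+1}}^{\beta_k}\frac{db}b\le8\int_{\beta_{k+1}}^{\beta_k}\big(1+\sqrt{\kappa(b)}\big)\frac{db}b.
\]
Summing and using \eqref{integral} gives $n_a\le8\log(\beta_1/\beta_K)+8\,\cN(\beta_K)$. The update of $\theta_k$ implies $\theta_K\le2^{n_a-n_r-1}$. Together with \eqref{thetainv} and \eqref{integral} this yields
\[
n_r\le n_a+1+\log_2\big(1+\sqrt{\kappa(\beta_K)}\big)\le n_a+1+\cN(\beta_K).
\]
Since $K-k_1=n_a+n_r$, we arrive at \eqref{master}.

\emph{Step 2: proof of (ii).} Step~1 at radius $7R+1$ shows that $\beta_K\to0$, because otherwise the right-hand side of \eqref{master} would stay bounded. Since $\beta_{k+1}=(1-\theta_k/2)\beta_k$ at accepted iterations, the sum of $\theta_k$ over these iterations is infinite.

The sequence $(z_k)$ is bounded by Lemma~\ref{cert}(b). By (i) and weak lower semicontinuity, each of its weak cluster points $\tilde z$ lies in $Z$ and satisfies $\Gap(\tilde z;z)\le0$ for all $z\in Z$. So $\tilde z$ is a saddle point, and $d(\tilde z)\ge R^2/2$. As $d$ is weakly lower semicontinuous, it follows that
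\[
\liminf_{k\to+\infty}d(z_k)\ge R^2/2.
\]
Suppose that $\lim m_k<R^2/2$. Then there is $c>0$ with $d(z_{k+1})-m_k\ge c$ for all large $k$. Every sufficiently late accepted iteration thus increases $m_k$ by at least $c\theta_k/2$, which contradicts $m_k\le R^2/2$. Hence $E_k\to0$, and (ii) follows from Lemma~\ref{cert}(b).

\emph{Step 3: proof of (iii).} As $E_k\to0$, the hypothesis of Step~1 holds for every $\rho>0$. The bound on $\beta_1$ is Proposition~\ref{init}. The last claim follows from \eqref{master} because $\cN$ is nonincreasing.
\end{proof}

By (i), the number $\beta_K$ is a computable certificate of accuracy. If $Z$ is bounded, $\beta_K\sup_Zd$ bounds the duality gap of $z_K$.

\begin{corollary}\label{cor:cc}
Let $(L_{yx},L_{yy},0,0)$ be valid at a radius larger than $7R$. Then for all $K\ge4$ and $z\in Z$,
\[
\Gap(z_K;z)\le\frac12\max\Big\{\frac{204^2L_{yy}}{K^2},\ \frac{204L_{yx}}K,\ \beta_1e^{-K/96}\Big\}\norm{z-z_0}^2.
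\]
Moreover $\Gap(z_K;z^\dagger)=o(1/K)$.
\end{corollary}

\begin{proof}
By \eqref{master}, $K/2\le K-2\le34\sqrt{L_{yy}/\beta_K}+34L_{yx}/\beta_K+16\log(\beta_1/\beta_K)$. One of the three summands is at least $K/6$, so $\beta_K$ is at most the stated maximum. Now apply Theorem~\ref{main}(i) and (ii).
\end{proof}

\begin{remark}\label{known}
Suppose that in Case~I global constants are known, as in \cite{BCS}. Start with $\beta_0\ge2(L_{yx}+L_{yy})$ and use $\theta_k:=\bar\theta(\beta_k)$. By Propositions~\ref{accept} and~\ref{init} every state is certified, so the test can be omitted. With $\beta_{k+1}=(1-\theta_k/2)\beta_k$, what remains is
\[
\left\{\begin{aligned}
w_k&=(1-\theta_k)y_k+\theta_kv_k, & u_k&=\prox_{\Phi(\cdot,w_k)/\beta_{k+1}}(x_0),\\
s_{k+1}&=(1-\theta_k)s_k+\theta_k\nabla_y\Phi(u_k,w_k),\quad & v_{k+1}&=\prox_{g/\beta_{k+1}}(y_0+s_{k+1}/\beta_{k+1}),\\
z_{k+1}&=(1-\theta_k)z_k+\theta_k(u_k,v_{k+1}).
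\end{aligned}\right.
\]
Like OGAProx, this takes one gradient, one proximal step in each variable and no function values. The proof of Theorem~\ref{main} applies with these constants, since \eqref{thetalow} holds for all $k$ and nothing is rejected.
\end{remark}

\section{Locally strongly convex or strongly concave settings}\label{sec:sc}

We keep the algorithm unchanged and assume curvature only near $z^\dagger$.

\begin{theorem}\label{thm:sc}
Let $(L_{yx},L_{yy},\mu,\nu)$ be valid at some radius $\rho>0$, however small. In addition to $z_K\to z^\dagger$, the following hold.
\begin{enumerate}
\item[(a)] If $\nu>0$, then $\limsup_KK\sqrt{\beta_K}\le34L_{yx}/\sqrt\nu$, and
\[
\Gap(z_K;z^\dagger)=o(1/K^2),\qquad\norm{y_K-y^\dagger}=o(1/K).
\]
\item[(b)] If $\mu>0$, then $\limsup_KK\sqrt{\beta_K}\le34\big(\sqrt{L_{yy}}+L_{yx}/\sqrt\mu\big)$, and
\[
\Gap(z_K;z^\dagger)=o(1/K^2),\qquad\norm{x_K-x^\dagger}=o(1/K).
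\]
\item[(c)] If $\mu,\nu>0$, put $\Lambda:=\sqrt{L_{yy}/\nu}+L_{yx}/\sqrt{\mu\nu}$. Then
\[
\beta_K+\Gap(z_K;z^\dagger)+\norm{z_K-z^\dagger}^2=\cO\Big(\exp\Big(-\frac K{17\Lambda+16}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For large $K$ we have $z_K\in X_\rho\times Y_\rho$. Lemma~\ref{elem}(a), applied to $\Psi(\cdot,y^\dagger)$ and $-\Psi(x^\dagger,\cdot)$, and Theorem~\ref{main}(ii) then give
\[
\mu\norm{x_K-x^\dagger}^2+\nu\norm{y_K-y^\dagger}^2\le2\Gap(z_K;z^\dagger)=o(\beta_K).
\]
So it suffices to prove the bounds on $\beta_K$. Note that constants remain valid when a modulus is replaced by zero.

For (a) replace $\mu$ by $0$. Then $\sqrt\eps\,\cN(\eps)\to2L_{yx}/\sqrt\nu$ as $\eps\downarrow0$. Multiply \eqref{master} by $\sqrt{\beta_K}$ and use $\beta_K\to0$.

For (b) replace $\nu$ by $0$. Then $\sqrt\eps\,\cN(\eps)\to2\sqrt{L_{yy}}+2L_{yx}/\sqrt\mu$, and we conclude in the same way.

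For (c) we have $\cN(\eps)\le\Lambda\big(2+\log((\beta_1+\nu)/\eps)\big)$ for $\eps\le\beta_1$. So \eqref{master} gives $K\le C+(17\Lambda+16)\log(1/\beta_K)$ with $C$ independent of $K$.
\end{proof}

\begin{remark}
Consider a Lagrangian $\Phi(x,y)=f_0(x)+\sum_{i=1}^ny_if_i(x)$ that has a saddle point, with $g$ the indicator function of $\R^n_+$. Let $f_0$ be proper, convex and lower semicontinuous, and let $f_1,\dots,f_n:\cH\to\R$ be convex and Lipschitz on bounded sets. This is Case~I with $L_{yy}=0$. If $X=\cH$ and one constraint function is strongly convex, then \eqref{lip} fails globally, so the results of \cite{BCS} do not apply. If that constraint has a positive multiplier $y_i^\dagger$, some $\mu>0$ is valid at radius $y_i^\dagger/2$. Theorem~\ref{thm:sc}(b) then gives the rate $o(1/K^2)$, although $\Phi(\cdot,0)=f_0$ need not be strongly convex.
\end{remark}

\section{Lower complexity bounds}\label{sec:lower}

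\subsection{Arbitrary deterministic methods}

A \emph{call} at $(x,y,t)$, with $t>0$, returns $\Phi(x,y)$, $\nabla_y\Phi(x,y)$ and $\prox_{t\Phi(\cdot,y)}(x)$. The function $g$ and the constants are known to the method, and the queries are arbitrary. In Case~II a call returns $\Psi(x,y)$, $\prox_{t\Psi(\cdot,y)}(x)$ and $\prox_{-t\Psi(x,\cdot)}(y)$. One iteration of CAProx takes at most five calls.

The proof uses the classical quadratic chain with a resisting oracle \cite{NY,ZHZ}. Shifting the moduli by the accuracy covers all regimes with one computation.

\begin{theorem}\label{lower}
Let $L_{yx},L_{yy},\mu,\nu\ge0$, $\eps>0$, $X=Y=\cH=\cG=\ell^2$ and $z_0=0$. Suppose that a deterministic method makes at most $K$ calls and returns a point $z$ with $\Gap(z;z^\dagger)\le\frac\eps2R^2$ for every problem of Case~I for which these constants are valid at radius $+\infty$. Then $K\ge\cN(\eps)/44$. The same holds in Case~II, with $L_{yy}=0$.
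\end{theorem}

\begin{proof}
Put $a:=8(\mu+\eps)$ and $b:=8(\nu+\eps)$, and fix $\lambda\in\{0,L_{yx}\}$. For orthonormal sequences $(e_i)_{i\ge1}$ and $(f_i)_{i\ge1}$ define $Dy:=\frac12\sum_{i\ge1}\sprod{y}{f_i-f_{i+1}}e_i$, so that $\norm D\le1$. Let
\[
\Phi(x,y):=\frac a2\norm x^2+\lambda\sprod x{Dy}-\frac{L_{yy}}2\norm{Dy}^2+\sprod y{f_1},\qquad g(y):=\frac b2\norm y^2.
\]
The given constants are valid for this problem at radius $+\infty$. Put $\chi:=(L_{yy}+\lambda^2/a)/b$. We may assume $\chi>0$, since \eqref{Klow} below is trivial otherwise.

The unique saddle point solves $x^\dagger=-\frac\lambda aDy^\dagger$ and $b(I+\chi D^*D)y^\dagger=f_1$. Let $q\in(0,1)$ satisfy $q+q^{-1}-2=4/\chi$. The vector $c\sum_iq^if_i$ solves the second equation in every coordinate $i\ge2$, and in the first coordinate for a suitable $c>0$. Hence
\[
y^\dagger=c\sum_{i\ge1}q^if_i,\qquad x^\dagger=-\frac{\lambda c(1-q)}{2a}\sum_{i\ge1}q^ie_i.
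\]
From $q+q^{-1}-2\ge(\log q)^2$ we get $\log(1/q)\le2/\sqrt\chi$.

We now choose the two sequences adaptively, assuming without loss of generality that exactly $K$ calls are made. After the $j$th query $(x^j,y^j,t_j)$, pick a unit vector $e_j$ orthogonal to $x^1,\dots,x^j,e_1,\dots,e_{j-1}$ and a unit vector $f_j$ orthogonal to $y^1,\dots,y^j,f_1,\dots,f_{j-1}$. After the output $z=(x,y)$, continue both orthonormal sequences with vectors orthogonal to all queries and to $x$ and $y$, respectively.

Then $\sprod{x^j}{e_i}=\sprod{y^j}{f_i}=0$ for $i\ge j$. So $Dy^j$, $D^*x^j$ and $D^*Dy^j$ depend only on vectors of index at most $j$. Since
\[
\nabla_y\Phi(x,y)=\lambda D^*x-L_{yy}D^*Dy+f_1,\qquad\prox_{t\Phi(\cdot,y)}(x)=\frac{x-t\lambda Dy}{1+ta},
\]
each answer is determined when it has to be given, and it agrees with the final problem.

The output is orthogonal to $e_i$ and $f_i$ for $i>K$. Thus $\norm{x-x^\dagger}^2\ge q^{2K}\norm{x^\dagger}^2$ and $\norm{y-y^\dagger}^2\ge q^{2K}\norm{y^\dagger}^2$, and
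\[
\frac\eps2R^2\ge\Gap(z;z^\dagger)\ge\frac a2\norm{x-x^\dagger}^2+\frac b2\norm{y-y^\dagger}^2\ge\frac\gamma2q^{2K}R^2.
\]
Here $\gamma=\min\{a,b\}$ is always admissible. For $\lambda=0$ we may take $\gamma=b$, since then $x^\dagger=0$. It follows that
\begin{equation}\label{Klow}
K\ge\frac{\sqrt\chi}4\log\frac\gamma\eps.
\end{equation}
As $\log8>2$, the choice $\lambda=0$ shows that the first summand of \eqref{N} is at most $4\sqrt8\,K\le12K$. The choice $\lambda=L_{yx}$ shows that the second is at most $32K$.

If $L_{yy}=0$, these problems also belong to Case~II. There $\prox_{-t\Psi(x,\cdot)}(y)=(y+t\nabla_y\Phi(x,y))/(1+tb)$ is determined by the same answers, so the bound carries over.
\end{proof}

\subsection{Comparison with OGAProx}\label{sec:oga}

With $(x_{-1},y_{-1})=(x_0,y_0)$, the iteration of \cite{BCS} is
\begin{align*}
y_{k+1}&=\prox_{\sigma_kg}\big(y_k+\sigma_k[(1+\vartheta_k)\nabla_y\Phi(x_k,y_k)-\vartheta_k\nabla_y\Phi(x_{k-1},y_{k-1})]\big),\\
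x_{k+1}&=\prox_{\tau_k\Phi(\cdot,y_{k+1})}(x_k).
\end{align*}
Its first two step size rules have $\sigma_k\le\sigma_0<1/(2L_{yy})$. The third has $\sigma=(1-\vartheta)/(\nu\vartheta)$ with $\vartheta>2L_{yy}/(\nu+2L_{yy})$, which gives the same bound.

\begin{proposition}
Let $L_{yy},\eps>0$ and $L_{yx},\mu,\nu\ge0$. There are a problem for which these constants are valid at radius $+\infty$ and a starting point with the following property. If $\sigma_k\le1/(2L_{yy})$ for all $k$, and a convex combination $\bar z$ of the first $K$ iterates of OGAProx satisfies $\Gap(\bar z;z^\dagger)\le\frac\eps2R^2$, then
\[
K\ge\frac{L_{yy}}{8(\nu+\eps)}\Big(2+\log\Big(1+\frac\nu\eps\Big)\Big).
\]
\end{proposition}

\begin{proof}
Let $b:=8(\nu+\eps)$. On $\R\times\R^2$ take $\Phi(x,y)=\frac\mu2x^2-\frac{L_{yy}}2(y^{(1)})^2$ and $g=\frac b2\norm\cdot^2$, and start at $x_0=0$, $y_0=(0,1)$. Then $z^\dagger=0$ and $R=1$. All gradients met by the method vanish, so $y_{k+1}=y_k/(1+b\sigma_k)$. The second coordinate of $\bar y$ is therefore at least $\exp(-bK/(2L_{yy}))$. Hence $\eps\ge b\exp(-bK/L_{yy})$, which gives the claim.
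\end{proof}

Thus OGAProx pays the ratio $L_{yy}/(\nu+\eps)$ where \eqref{N} has its square root.

\begin{remark}
For $\Phi=0$ and a constant step $\sigma$, the dual iterates of OGAProx are those of the proximal point method for $g$. G\"uler \cite{Gul} constructed a proper, convex and lower semicontinuous function on $\ell^2$ for which this method converges weakly but not strongly. So the weak convergence in \cite{BCS} cannot be upgraded. With $g=|\cdot|$ on $\R$ and $y_0=2\sigma$, the iterates $y_1,y_2,\dots$ are $\sigma,0,0,\dots$, and the ergodic gap equals $\sigma/K$. So the ergodic rate $\cO(1/K)$ in \cite{BCS} cannot be replaced by $o(1/K)$.
\end{remark}

\end{document}
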